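\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\hH}{\widehat H}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The limits of variance reduction and bias reduction\\ on convex classes of hazard functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much variance a hazard estimator must have when its bias is prescribed. Lifetimes are right censored on a bounded interval, with positive probability of complete follow-up. The hazard lies in an arbitrary convex class, bounded away from zero and infinity, whose minimax mean integrated squared error is of order $n^{-\gamma}$. Squared bias and variance are integrated and maximized over the class. For $1/2<\gamma<1$ we prove that every estimator with small bias $B$ has variance at least of order $n^{-1}B^{-2(1-\gamma)/\gamma}$, and that this order is attained when $B^2$ is at or above the minimax level. Hence every rate-optimal estimator balances squared bias and variance. On every such class the squared bias can also be reduced by a factor $t\le n^{1-\gamma}/(\log n)^2$ at the cost of a variance factor of order $\{t\log(et)\}^{2(1-\gamma)/(2\gamma-1)}$. This exponent cannot be improved in general. The threshold $1/2$ is exact: for each $\gamma\le1/2$ there is a convex class on which a rate-optimal estimator has negligible variance, while reducing its bias by a fixed factor forces a variance of at least $\exp(n^{1-\gamma})$.
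\end{abstract}

\section{Introduction}

Since Rosenblatt \cite{Ros} and Watson and Leadbetter \cite{WL}, kernel estimators of densities and hazards have been judged by their bias and variance, and many modifications aim at one of the two. Terrell and Scott \cite{TS} reduce the bias, and Cheng, Peng and Wu \cite{CPW} reduce the variance. Moriyama and Maesono \cite{MM} pursue both. Adapting the density ratio estimator of \'Cwik and Mielniczuk \cite{CM}, they estimate the hazard $H=f/(1-F)$ from lifetimes $X_1,\dots,X_n$ by the `direct' estimator
$$
\frac1{nh}\sum_{i=1}^nK\left(\frac{M_n(X_i)-M_n(x)}h\right),\qquad M_n(x)=\frac1n\sum_{i=1}^n\min(X_i,x).
$$
Its asymptotic variance is smaller than that of the naive estimator $\widehat f/(1-\widehat F)$. They regard variance reduction as the harder task, and treat the bias afterwards by the method of \cite{TS}. This raises two questions. How far can any method reduce the variance at a given bias? Can the bias always be reduced, and at what price?

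For one linear functional on a convex class in Gaussian white noise, Low \cite{Low} found the exact trade-off. For estimation of a whole function, the closest result is due to Derumigny and Schmidt-Hieber \cite{DS}. They prove that the trade-off between integrated squared bias and integrated variance is unavoidable on Sobolev balls in white noise, and they show that bias can dominate in sparse models. Kur, Putterman and Rakhlin \cite{KPR} bound the variance of least squares on convex classes from above. The entropy theory of minimax rates \cite{YB} applies to general classes, but it bounds only the sum of squared bias and variance. To our knowledge, neither question has been answered for a general class of functions.

We answer both for convex classes of hazards on a bounded interval which are bounded away from zero and infinity and have a polynomial minimax rate $n^{-\gamma}$, $\gamma<1$. No smoothness, symmetry or basis is assumed, and the estimators are arbitrary. In Section 2 we show that for $\gamma>1/2$ the minimax rate alone determines how far the variance can be reduced, and that this fails for every $\gamma\le1/2$. In Section 3 we return to the direct and naive estimators. In Section 4 we construct a bias reduction that works on every such class with $\gamma>1/2$, find the best possible exponent of its price, and compute the price for increasing hazards. The results concern orders of magnitude, not constants. Proofs are collected in the Appendices.

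\section{Hazard estimators and variance reduction}

\subsection{Model and estimators}

Let $X_1,\dots,X_n$ be i.i.d.\ lifetimes with hazard $H$ on $[0,1]$. Let $U_1,\dots,U_n\in[0,1]$ be i.i.d.\ censoring times, independent of the lifetimes, with a fixed distribution satisfying $P(U_1=1)>0$. We observe $Z_i=\min(X_i,U_i)$ and $\Delta_i=1\{X_i\le U_i\}$. The norm and inner product are those of $L_2[0,1]$.

For a class $\cH$ of hazards and an $L_2$-valued estimator $\hH$, put
$$
\Bias(\hH)=\sup_{H\in\cH}\|E_H\hH-H\|,\qquad
\Var(\hH)=\sup_{H\in\cH}E_H\|\hH-E_H\hH\|^2 .
$$
The minimax mean integrated squared error ($MISE$) and the least variance at bias $B$ are
$$
R(n)=\inf_{\hH}\sup_{H\in\cH}E_H\|\hH-H\|^2,\qquad
V_n(B)=\inf\{\Var(\hH):\Bias(\hH)\le B\}.
$$
We use the following conditions.
\begin{itemize}
\item[(i)] $\cH$ is convex, and $a\le H\le b$ for all $H\in\cH$, where $0<a<b<\infty$.
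\item[(ii)] $R(n)\asymp n^{-\gamma}$ for some $1/2<\gamma<1$.
\end{itemize}
Positive constants $c,C$, and those implicit in $\asymp$, may depend on the class and the censoring distribution, but not on $n$ or $B$. We write
$$
q=\frac{2(1-\gamma)}{\gamma},\qquad\text{and for }\gamma>\frac12,\qquad
\kappa=\frac{2(1-\gamma)}{2\gamma-1}=\left(\frac1q-\frac12\right)^{-1}.
$$
Let $\cN(\eps)$ be the least size of an $\eps$-net of $\cH$ contained in $\cH$. Under (i), condition (ii) is equivalent to
\begin{equation}\label{entropy}
\log\cN(\eps)\asymp\eps^{-q}\quad(\eps\to0),\qquad 0<q<2 .
\end{equation}
This is a standard kind of equivalence \cite{YB}, and we verify it in the Appendices.

Our estimators are built from Nelson--Aalen integrals. Let $Y(x)=\#\{i:Z_i\ge x\}$, $N(x)=\#\{i:Z_i\le x,\ \Delta_i=1\}$ and $p_0=e^{-b}P(U_1=1)$. We estimate $\langle\phi,H\rangle$ by
$$
\hL(\phi)=\int_0^1\phi(x)\,\frac{1\{Y(x)\ge np_0/2\}}{Y(x)}\,dN(x).
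$$

\subsection{Variance reduction}

\begin{theorem}\label{t1}
Assume {\rm(i)} and {\rm(ii)}. There is $B_0>0$ such that, for all $n\ge1$ and $0<B\le B_0$,
$$
V_n(B)\ge\frac{c}{nB^{q}} .
$$
If in addition $B^2\ge Cn^{-\gamma}$, then $V_n(B)\le C/(nB^q)$.
\end{theorem}

The upper bound is attained by splitting the sample into groups and averaging rate-optimal estimators. So no variance reduction method improves on this simple one by more than a constant factor. The lower bound also shows that every sequence of estimators with maximal $MISE$ of order $n^{-\gamma}$ satisfies
$$
\Bias^2(\hH)\asymp\Var(\hH)\asymp n^{-\gamma}.
$$

The restriction $\gamma>1/2$ is necessary. Let $\phi_j(x)=\sqrt2\cos(\pi jx)$ and $m_0=(a+b)/2$. For decreasing weights $w_j$ with $w_1=(b-a)/3$, the class
\begin{equation}\label{l1}
\cH_w=\Big\{m_0+\sum_{j\ge1}\theta_j\phi_j:\ \sum_{j\ge1}|\theta_j|/w_j\le1\Big\}
\end{equation}
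satisfies (i). Such weighted $\ell_1$ balls are classical test cases for the entropy of convex hulls; see Ball and Pajor \cite{BP}.

\begin{theorem}\label{t2}
Let $0<\gamma\le1/2$ and $w_j=w_1\{\log(ej)\}^{-1/q}$. On $\cH_w$ we have $R(n)\asymp n^{-\gamma}$ and, for all large $n$,
\begin{align*}
V_n(Cn^{-\gamma/2})&\le Cn^{\gamma-1}(\log n)^{-2/q}=o(n^{-\gamma}),\\
V_n(cn^{-\gamma/2})&\ge\exp(n^{1-\gamma}).
\end{align*}
\end{theorem}

On this class, a change of the bias by a constant factor moves the least variance from negligible to exponentially large in a power of $n$.

\section{Comparison of the direct and naive estimators}

Consider uncensored data, and put $S=1-F$ and $A_{i,j}=\int K^i(u)u^jdu$. Rewritten in terms of $H$, the pointwise expansions in \cite{MM} are those of Table 1.

\begin{table}[ht]
\centering
\caption{Leading terms at an interior point}
\begin{tabular}{|l|c|c|}
\hline
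 & bias & variance\\
\hline
direct & $\frac12h^2A_{1,2}(H''+HH')/S^2$ & $A_{2,0}H/(nh)$\\
naive & $\frac12h^2A_{1,2}(H''-2HH')$ & $A_{2,0}H/(nhS)$\\
\hline
\end{tabular}
\end{table}

If the direct estimator uses the bandwidth $hS(x)$, the variances coincide, and the biases differ only in the coefficient of $HH'$. Its smaller variance therefore comes from a wider window.

Theorem \ref{t1} shows that no other construction can change the orders. For hazards in $[a,b]$ with $|H''|\le L$ we have $q=1/2$. Thus bias $O(h^2)$ forces variance at least $c/(nh)$, and bias $O(h^4)$ forces variance at least $c/(nh^2)$. The Terrell--Scott modification combines bias $O(h^4)$ with variance $O(1/(nh))$ only by assuming four derivatives, for which $q=1/4$. These two special cases are the hazard versions of the Sobolev bound in \cite{DS}. The content of Theorem \ref{t1} is that the same law holds on every class satisfying (i) and (ii), whether or not kernel estimators are suitable for it.

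\section{Bias reduction and examples}

Define the price of reducing the squared bias by a factor $t$ below the minimax level as
$$
v_n(t)=n^{\gamma}\,V_n\big(\sqrt{n^{-\gamma}/t}\,\big).
$$
Let $H_1$ be a pilot estimator, and let $A=\sum_i\alpha_i\,e_i\otimes e_i$ be a finite-rank operator with orthonormal $e_i$ and $0\le\alpha_i\le1$. We use the corrected estimator
\begin{equation}\label{corr}
\hH=(I-A)H_1+\sum_i\alpha_i\,\hL(e_i)\,e_i ,
\end{equation}
where $(A,H_1)$ and $\hL$ are computed from disjoint parts of the sample. This is the familiar addition of smoothed residuals to a pilot fit. The new point is that a good $A$ of small trace always exists.

\begin{theorem}\label{t3}
Assume {\rm(i)} and {\rm(ii)}. For all large $n$ and $1\le t\le n^{1-\gamma}/(\log n)^2$,
$$
c\,t^{q/2}\le v_n(t)\le C\{t\log(et)\}^{\kappa},
$$
and the upper bound is achieved by an estimator of the form {\rm(\ref{corr})}. For each $\gamma\in(1/2,1)$, the class $\cH_w$ with $w_j=w_1j^{-1/\kappa}$ satisfies {\rm(i)} and {\rm(ii)} and has $v_n(t)\ge c\,t^\kappa$ in this range.
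\end{theorem}

Letting $t\to\infty$ slowly, we see that undersmoothing is possible on every class satisfying (i) and (ii): the bias can be made negligible with an arbitrarily slowly growing loss in $MISE$. The exponent $\kappa$ diverges as $\gamma\downarrow1/2$, in line with Theorem \ref{t2}. We do not know whether the logarithm is needed. The general construction uses nets, and we make no claim about its computational cost.

Below the minimax level, the rate no longer determines $V_n$. The following three classes of hazards with values in $[a,b]$ all have $\log\cN(\eps)\asymp1/\eps$ (see \cite{BS}), so $\gamma=2/3$ and $\kappa=2$.

\begin{theorem}\label{t4}
For all large $n$ and $1\le t\le n^{1/3}/(\log n)^2$, the bounds of Table 2 hold up to constant factors.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The price $v_n(t)$ on three classes with $R(n)\asymp n^{-2/3}$}
\begin{tabular}{|l|c|c|}
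\hline
class & lower bound & upper bound\\
\hline
Lipschitz constant at most $b-a$ & $t^{1/2}$ & $t^{1/2}$\\
nondecreasing & $t$ & $t$\\
total variation at most $b-a$ & $t^2$ & $\{t\log(et)\}^2$\\
\hline
\end{tabular}
\end{table}

As an application, suppose that $m\le\sqrt n$ independent studies of size $n$ apply a common estimator, and that the results are averaged. The maximal $MISE$ of the average is within a factor two of $\Bias^2+\Var/m$. For nondecreasing hazards its best possible order is therefore $n^{-2/3}m^{-1/2}$, whereas pooling the data gives $(nm)^{-2/3}$. Banerjee, Durot and Sen \cite{BDS} showed that averaged isotonic estimators have poor maximal risk at a point. Theorem \ref{t4} shows that in $MISE$ a loss occurs whichever estimator is averaged.

\section{Appendices: Proofs of Theorems}

\noindent\textbf{Preliminaries}\medskip

One observation has density $p_H=H(Z)^\Delta\exp(-\int_0^ZH)$ with respect to a fixed measure. For hazards in $[a,b]$ these densities are bounded above and below, and
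$|p_{H'}-p_{H''}|\le\Delta|H'-H''|(Z)+C\|H'-H''\|$. Hence
\begin{equation}\label{chi}
E_H\big[\{(p_{H'}-p_{H''})/p_H\}^2\big]\le C\|H'-H''\|^2 .
\end{equation}
In particular the $\chi^2$ and Kullback--Leibler divergences are at most a constant times the squared distance.

The error $z(\phi)=\hL(\phi)-\langle\phi,H\rangle$ equals
$$
\int_0^1\phi\,\frac{1\{Y\ge np_0/2\}}{Y}\,(dN-YH\,dx)-\int_0^1\phi H\,1\{Y<np_0/2\}\,dx .
$$
The first term is a martingale with predictable variation at most $C\|\phi\|^2/n$ and jumps at most $C\|\phi\|_\infty/n$. The second is bounded by $b\|\phi\|$ and vanishes outside an event of probability at most $e^{-np_0/8}$. Also $|z(\phi)|\le C\|\phi\|_\infty$ always. With Bernstein's inequality for martingales \cite{vdG}, these facts give, for all $n$ and $x>0$,
\begin{gather}
|Ez(\phi)|\le Ce^{-cn}\|\phi\|,\qquad Ez(\phi)^2\le C\|\phi\|^2/n,\label{mom}\\
P(|z(\phi)|>x)\le3\exp\big[-cn\min\{x^2/\|\phi\|^2,\ x/\|\phi\|_\infty\}\big].\label{tail}
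\end{gather}
For the estimator (\ref{corr}), with $\hL$ computed from a fixed fraction of the sample, put $\delta^2=E\|(I-A)(H_1-H)\|^2$. Conditioning on $(A,H_1)$ and using (\ref{mom}), we get
\begin{equation}\label{corrb}
\|E\hH-H\|\le\delta+Ce^{-cn},\qquad E\|\hH-E\hH\|^2\le2\delta^2+\frac Cn E\tr A .
\end{equation}

We also use Sudakov's inequality \cite{Pis}: if $T$ is a finite $\eps$-separated subset of a Euclidean space and $\xi$ is standard Gaussian, then $E\max_{v\in T}\langle v,\xi\rangle\ge c\eps\sqrt{\log|T|}$.

The first lemma is the usual minimum distance method \cite{DL}, combined with medians over groups.

\begin{lemma}\label{select}
Let $D$ be self-adjoint with operator norm at most one, and let $G_1,\dots,G_k\in\cH$. There is a data-based index $\widehat\imath$ such that, with probability at least $1-n^{-2}$,
$$
\|D(G_{\widehat\imath}-H)\|\le3\min_i\|D(G_i-H)\|+C\sqrt{\log(2kn)/n}.
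$$
\end{lemma}

\noindent\emph{Proof.} Put $g=\lceil16\log(2kn)\rceil$. If $g>n$ the claim is trivial. Otherwise form $g$ groups of size $\lfloor n/g\rfloor$. Let $e$ range over the normalized nonzero vectors $D(G_i-G_j)$, and let $\widehat\mu(e)$ be a median of the $g$ values of $\hL(De)$. By (\ref{mom}), each group has error at most $\tau=C\sqrt{g/n}$ with probability at least $3/4$. By Hoeffding's inequality, all medians have error at most $\tau$ except with probability $k^2\exp(-g/8)\le n^{-2}$.

Let $\widehat\imath$ minimize $\max_e|\langle De,G_i\rangle-\widehat\mu(e)|$. Taking $e$ in the direction $D(G_{\widehat\imath}-G_i)$ gives $\|D(G_{\widehat\imath}-G_i)\|\le2\{\|D(G_i-H)\|+\tau\}$ for every $i$. The triangle inequality finishes the proof. \hfill$\square$\medskip

Applying Lemma \ref{select} to an $\eps$-net with $D=I$, we obtain
\begin{equation}\label{risk}
R(n)\le C_1\big[\eps^2+n^{-1}\log\{2n\cN(\eps)\}\big].
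\end{equation}

We now show that (ii) implies (\ref{entropy}). Let $\eps\le b$, and let $T\subset\cH$ be a finite $\eps/2$-separated set in a ball of radius $\eps$. For $n=\lceil C\eps^{-2/\gamma}\rceil$ we have $R(n)<\eps^2/64$, so the members of $T$ can be identified with error probability at most $1/4$. Fano's inequality and (\ref{chi}) give $\log|T|\le Cn\eps^2+C\le C\eps^{-q}$. Thus $\log\cN(\eps/2)\le\log\cN(\eps)+C\eps^{-q}$. Since $\cN(b)=1$, summation gives
\begin{equation}\label{entup}
\log\cN(\eps)\le C\eps^{-q}\qquad\text{for all }\eps>0 .
\end{equation}
For small $\eps$, take $n=\lfloor c\eps^{-2/\gamma}\rfloor$ with $c$ so small that $R(n)\ge2C_1\eps^2$. Then (\ref{risk}) gives $\log\cN(\eps)\ge n\eps^2-\log(2n)\ge c\eps^{-q}$.

Conversely, (\ref{entropy}) and (\ref{risk}) give $R(n)\le Cn^{-\gamma}$. The lower bound of Theorem \ref{t1} is proved below from (i) and (\ref{entropy}) alone. It gives $R(n)\ge cn^{-\gamma}$, because $R(n)\ge\min\{B^2,V_n(B)\}$ for every $B$.

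\bigskip\noindent\textbf{The main lemma}\medskip

Let $T\subset\cH$ be finite, with diameter at most $r$. Let $\cE$ be the span of $T-T$, and let $\xi$ be standard Gaussian on $\cE$. For a measurable map $\theta:\cE\to\conv T$, define an operator on $\cE$ by
$$
M_\theta v=E[\theta(\xi)\langle\xi,v\rangle].
$$
Let $s_1\ge s_2\ge\cdots$ be its singular values, completed by zeros.

\begin{lemma}\label{main}
Assume {\rm(i)} and {\rm(\ref{entup})} with $q<2$. For every $J\ge1$,
$$
\sum_{j>J}s_j\le CJ^{-1/\kappa}\log(e+Jr^q),
$$
where $C$ does not depend on $T$, $r$ or $\theta$. Consequently the projection $\Pi$ onto the first $J$ left singular vectors satisfies
\begin{equation}\label{trace}
\tr\{(I-\Pi)M_\theta\}\le CJ^{-1/\kappa}\log(e+Jr^q).
\end{equation}
\end{lemma}

The proof adapts Pisier's $K$-convexity argument \cite{Pis}, which was used for related purposes by Milman and Pisier \cite{MP} and Li and Linde \cite{LL}. We measure the remainder against the local diameter $r$. The logarithm is then bounded when $J\asymp r^{-q}$, which is why none appears in Theorem \ref{t1}.\medskip

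\noindent\emph{Proof.} Write the Hermite expansion as $\theta=\sum_{l\ge0}\theta_l$, with $\theta_l$ of degree $l$. Then $\theta_1(x)=M_\theta x$ and $\sum_{l\ge1}E\|\theta_l(\xi)\|^2\le r^2$. For $|\rho|\le1/2$ put
\begin{equation}\label{OU}
\theta^\rho(x)=E\,\theta\big(\rho x+\sqrt{1-\rho^2}\,\xi\big)=\sum_{l\ge0}\rho^l\theta_l(x).
\end{equation}
This map takes values in $\conv T$.

Let $L\ge1$. Bernstein's inequality for polynomials gives $|p'(0)|\le2L\max_{|\rho|\le1/2}|p(\rho)|$ when $\deg p\le L$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2L$, with $\int p\,d\nu=p'(0)$ for these polynomials. Put $\eta=\int\theta^\rho\,d\nu(\rho)$. Since $|\int\rho^ld\nu|\le2L2^{-L}$ for $l>L$, orthogonality gives
$$
\big(E\|\eta(\xi)-M_\theta\xi\|^2\big)^{1/2}\le2L2^{-L}r .
$$
The measure $\nu$ has total mass zero. Hence $\eta=\lambda(\theta_+-\theta_-)$, where $0\le\lambda\le L$ and $\theta_\pm$ take values in $\conv T\subset\cH$.

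Fix $j$ with $s_j>0$. By (\ref{entup}) we can choose $\eps=Cj^{-1/q}$ with $2\log\cN(\eps)\le j$. Round $\theta_+$ and $\theta_-$ to an $\eps$-net. This produces a random vector $\bar\eta$ with at most $e^j$ values and
$$
\big(E\|\bar\eta-M_\theta\xi\|^2\big)^{1/2}\le2L\eps+2L2^{-L}r .
$$
Shannon's rate-distortion bound states that a standard Gaussian vector in $\mathbb R^j$, approximated by a vector with at most $e^j$ values, has mean squared error at least $je^{-2}$. Apply it to the first $j$ coordinates of $M_\theta\xi$ in the left singular basis, each divided by its singular value. We obtain $E\|\bar\eta-M_\theta\xi\|^2\ge e^{-2}js_j^2$. The choice $L=\lceil\log_2(2+r/\eps)\rceil$ now gives
$$
s_j\le Cj^{-1/2-1/q}\log(e+jr^q)=Cj^{-1-1/\kappa}\log(e+jr^q).
$$
These bounds are summable because $q<2$, and summation over $j>J$ proves the first claim. The second follows because a trace is at most the sum of the singular values. \hfill$\square$

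\bigskip\noindent\textbf{Proof of Theorem \ref{t1}}\medskip

We begin with the lower bound. By (\ref{entropy}) there is a constant $c_1>0$ such that, for all small $r$,
$$
\log\cN(c_1r)-\log\cN(r/2)\ge cr^{-q}.
$$
A maximal $c_1r$-separated subset of $\cH$ has at least $\cN(c_1r)$ points. Some ball of radius $r/2$ therefore contains a part $T$ of it with $\log|T|\ge cr^{-q}$. Let $\theta(\xi)$ maximize $\langle G,\xi\rangle$ over $G\in T$. By Sudakov's inequality,
$$
\tr M_\theta=E\max_{G\in T}\langle G,\xi\rangle\ge4c_2r^{1-q/2}
$$
for a constant $c_2>0$. Take $J=\lceil ur^{-q}\rceil$ with $u\ge1$. Since $q/\kappa=1-q/2$, the right side of (\ref{trace}) is at most $Cr^{1-q/2}u^{-1/\kappa}\log(eu)$. Fix the constant $u$ so that this is at most $2c_2r^{1-q/2}$.

Put $\vartheta=\theta^{1/2}$ as in (\ref{OU}). It is a smooth map into $\conv T$ with bounded derivative $\vartheta'$, and
\begin{gather}
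E\langle\Pi\xi,\vartheta(\xi)\rangle=\tfrac12\tr(\Pi M_\theta)\ge c_2r^{1-q/2},\label{cor}\\
E\|\vartheta'(\xi)\|_{HS}^2=\sum_{l\ge1}l4^{-l}E\|\theta_l(\xi)\|^2\le r^2.\label{dir}
\end{gather}
Here $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

Let $\hH$ have $\Bias(\hH)\le B$ and $\Var(\hH)=V<\infty$. Put $\mu(H)=E_H\Pi\hH$ for $H\in\conv T$. The space $\cE$ is finite dimensional and consists of bounded functions. So the likelihood is a smooth function on the affine hull of $T$, with locally bounded derivatives, and we may differentiate under the expectation. For $v\in\cE$,
$$
\mu'(H)v=E_H\Big[\{\Pi\hH-\mu(H)\}\int_0^1\frac vH\,(dN-YH\,dx)\Big].
$$
The integral has variance at most $n\|v\|^2/a$. By the Cauchy--Schwarz inequality, $\|\mu'(H)^*e\|^2\le(n/a)\var_H\langle e,\hH\rangle$ for each $e$ in the range of $\Pi$. Summing over an orthonormal basis gives
$$
\|\mu'(H)\|_{HS}^2\le nV/a .
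$$
We now integrate by parts, as in the van Trees inequality \cite{GL}. By (\ref{dir}),
$$
E\langle\Pi\xi,\mu(\vartheta(\xi))\rangle=E\tr\{\mu'(\vartheta(\xi))\,\vartheta'(\xi)\}\le r\sqrt{nV/a}.
$$
Moreover $\|\mu(H)-\Pi H\|\le B$ and $E\|\Pi\xi\|\le\sqrt J\le C_2r^{-q/2}$. Comparison with (\ref{cor}) yields
$$
c_2r^{1-q/2}\le C_2r^{-q/2}B+r\sqrt{nV/a}.
$$
Take $r=2C_2B/c_2$, which is small enough when $B\le B_0$. Then $nV\ge cB^{-q}$.

For the upper bound, choose $C_3$ so that for every sample size $\ell$ some estimator has maximal $MISE$ at most $C_3\ell^{-\gamma}$. If $B^2\ge C_3n^{-\gamma}$, then $\ell=\lceil(C_3/B^2)^{1/\gamma}\rceil\le n$. Average this estimator over $\lfloor n/\ell\rfloor$ disjoint groups. The average has bias at most $B$ and variance at most $2\ell B^2/n\le C/(nB^q)$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{t2}}\medskip

Here $q\ge2$. Let $\sigma_\lambda(x)={\rm sign}(x)(|x|-\l\lambda)_+$ be soft thresholding \cite{DJ}, and consider
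\begin{equation}\label{soft}
\hH=m_0+\sum_j\sigma_{\lambda_j}(\hL(\phi_j))\,\phi_j .
\end{equation}
The errors $z_j=z(\phi_j)$ are uniformly bounded. So (\ref{tail}) gives $P(|z_j|>x)\le3e^{-cnx^2}$, and hence
\begin{equation}\label{excess}
E(|z_j|-\lambda)_+^2\le Cn^{-1}e^{-cn\lambda^2}\qquad(\lambda\ge0).
\end{equation}
Take $\lambda_j=\max\{C\sqrt{\log(ej)/n},\ n^{-\gamma}/w_j\}$ with $C$ large, and put $\bar H=m_0+\sum_j\sigma_{\lambda_j}(\theta_j)\phi_j$. By (\ref{l1}),
$$
\|\bar H-H\|^2=\sum_j\min(\theta_j^2,\lambda_j^2)\le\sup_jw_j\min(w_j,\lambda_j)\le Cn^{-\gamma}.
$$
For the last step, $w_j^2\le Cn^{-\gamma}$ when $\log(ej)\ge n^{1-\gamma}$. For the other $j$, we have $w_j\sqrt{\log(ej)/n}\le Cn^{-\gamma}$ because $q\ge2$.

Let $k$ be the number of indices with $|\theta_j|>\lambda_j/2$. The constraint in (\ref{l1}) gives
$$
2n^\gamma\ge\sum_{j\le k}w_j^{-2}\ge ck\{\log(e+k)\}^{2/q},
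$$
so $k\le Cn^\gamma(\log n)^{-2/q}$. At these indices the coefficient of $\hH-\bar H$ is at most $|z_j|$ in absolute value. At the others it is at most $(|z_j|-\lambda_j/2)_+$. By (\ref{excess}),
$$
E\|\hH-\bar H\|^2\le\frac Cn\Big(k+\sum_jj^{-2}\Big)\le Cn^{\gamma-1}(\log n)^{-2/q}.
$$
This bounds the variance. It proves the first inequality of the theorem, and also $R(n)\le Cn^{-\gamma}$.

For the second inequality we bound the variance at the center, as \cite{DS} do for sparse vectors. Let $\Bias(\hH)\le B=c_3n^{-\gamma/2}$, $d=4B$ and $J=\#\{j:w_j\ge d\}$. For $j\le J$, the means of $\langle\phi_j,\hH\rangle$ under $m_0+d\phi_j$ and $m_0$ differ by at least $d/2$. By (\ref{chi}), the $\chi^2$ divergence between the two samples is at most $\exp(Cnd^2)$. The Cauchy--Schwarz inequality therefore gives
$$
\Var(\hH)\ge\sum_{j\le J}\var_{m_0}\langle\phi_j,\hH\rangle\ge\tfrac14Jd^2\exp(-16Cc_3^2n^{1-\gamma}).
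$$
Also $\log\{e(J+1)\}\ge\{w_1/(4c_3)\}^qn^{1-\gamma}$. For small $c_3$ and large $n$, the variance thus exceeds $\exp(n^{1-\gamma})$. This gives $R(n)\ge cn^{-\gamma}$ as well. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{t3}}\medskip

The bound $v_n(t)\ge ct^{q/2}$ is Theorem \ref{t1}. For the upper bound, put $r=n^{-\gamma/2}$ and $B=r/\sqrt t$. For now allow $1\le t\le n^{1-\gamma}/\log n$, so that $(\log n)/n\le B^2\le r^2$. Note that $r^{-q}=nr^2$. Split the sample into three nearly equal parts.

\emph{Localization.} Apply Lemma \ref{select} to the first part, with $D=I$ and a minimal $r$-net. We get $H_0\in\cH$ with $\|H_0-H\|\le C_4r$, except with probability $O(n^{-2})$. Let $T$ consist of the points of a fixed finite $B$-net of $\cH$ that lie within $(C_4+1)r$ of $H_0$. On the event of success, $T$ contains a point within $B$ of $H$.

\emph{The operator.} Put $u=\{t\log(et)\}^\kappa$ and $J=\lceil ur^{-q}\rceil$. Let $\mathcal A$ be the compact convex set of symmetric operators $A$ on $\cE$ with $0\le A\le I$ and $\tr A\le J$, extended by zero on $\cE^\perp$. As $\theta$ ranges over measurable maps into $\conv T$, the operators $M_\theta$ form a bounded convex set. The finite-dimensional minimax theorem and (\ref{trace}) give
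\begin{align*}
\min_{A\in\mathcal A}E\max_{G\in T}\langle(I-A)G,\xi\rangle
&=\min_{A\in\mathcal A}\sup_\theta\tr\{(I-A)M_\theta\}\\
&=\sup_\theta\min_{A\in\mathcal A}\tr\{(I-A)M_\theta\}\\
&\le Cr^{1-q/2}u^{-1/\kappa}\log(eu)\le C\sqrt n\,B^2 .
\end{align*}
Fix a minimizer $A$. It is measurable, because $H_0$ takes finitely many values.

\emph{The pilot.} Let $T'$ be a maximal subset of $T$ whose points are $B$-separated in the seminorm $\|(I-A)\,\cdot\,\|$. Sudakov's inequality gives $\log|T'|\le CnB^2$. On the event of success, some $G\in T'$ has $\|(I-A)(G-H)\|\le2B$. Apply Lemma \ref{select} to the second part, with $D=I-A$ and the candidates $T'$. The selected $H_1$ satisfies
$$
E\|(I-A)(H_1-H)\|^2\le C\{B^2+(\log n)/n+n^{-2}\}\le CB^2 .
$$

\emph{The correction.} Form (\ref{corr}) with the third part. By (\ref{corrb}), its bias is at most $C_5B$ for some $C_5\ge1$, and its variance is at most $C(B^2+J/n)\le Cr^2u$. Finally, run the construction with $C_5^2t$ in place of $t$. This is allowed for large $n$ in the range of the theorem, and it proves the upper bound.

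The remaining lower bounds rest on the following lemma.

\begin{lemma}\label{block}
Let $\cE_1,\dots,\cE_k$ be orthogonal subspaces of $L_2$. Suppose that $\cE_i$ contains orthonormal $e_{i1},\dots,e_{iJ}$ and functions $\psi_{i0},\dots,\psi_{iJ}$ such that, for some $d>0$,
$$
\|\psi_{ij}\|\le Cn^{-1/2},\quad
\langle e_{ij},\psi_{ij}-\psi_{i,j-1}\rangle=d,\quad
\|\psi_{ij}-\psi_{i,j-1}\|\le2d .
$$
Suppose also that $H_\omega=H_*+\sum_i\psi_{i\omega_i}\in\cH$ for all $\omega\in\{0,\dots,J\}^k$. Then $V_n(B)\ge ckJ/n$ whenever $B\le d\sqrt k/8$.
\end{lemma}

\noindent\emph{Proof.} Let $\Bias(\hH)\le B$, and let $\omega$ be uniformly distributed. Write $\omega^{ij}$ for $\omega$ with its $i$th coordinate replaced by $j$, and put
$$
D_{ij}=\langle e_{ij},E_{\omega^{ij}}\hH-E_{\omega^{i,j-1}}\hH\rangle .
$$
Let $\beta_i(\omega)$ be the norm of the projection on $\cE_i$ of the bias at $H_\omega$. Then $D_{ij}\ge d-\beta_i(\omega^{ij})-\beta_i(\omega^{i,j-1})$ and $\sum_i\beta_i(\omega)\le\sqrt kB$. Averaging over $\omega$ gives
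\begin{equation}\label{Dij}
E\sum_{i,j}D_{ij}\ge kJd-2(J+1)\sqrt kB\ge kJd/2 .
\end{equation}

Let $1+f$ and $1+g$ be the one-observation likelihood ratios of $\omega^{ij}$ and $\omega^{i,j-1}$ with respect to $\omega$. Let $L_f$ and $L_g$ be their products over the sample. In $L_2(P_\omega)$, the functions $f$ and $g$ have mean zero. By (\ref{chi}) their squared norms are at most $C/n$, and $\|f-g\|^2\le Cd^2$. Expanding the products, we get
$$
E_\omega(L_f-L_g)^2=\sum_{s=1}^n\binom ns\|f^{\otimes s}-g^{\otimes s}\|^2
\le Cd^2\sum_{s\ge1}\frac{n^s}{s!}s^2\Big(\frac Cn\Big)^{s-1}\le Cnd^2 .
$$
Since $D_{ij}$ is the covariance of $\langle e_{ij},\hH\rangle$ and $L_f-L_g$ under $H_\omega$,
$$
\sum_{i,j}D_{ij}\le C\sqrt n\,d\sum_{i,j}\{\var_\omega\langle e_{ij},\hH\rangle\}^{1/2}\le C\sqrt n\,d\,\{kJ\Var(\hH)\}^{1/2}.
$$
Comparison with (\ref{Dij}) proves the lemma. \hfill$\square$\medskip

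Now let $w_j=w_1j^{-1/\kappa}$ and $j_*=n^{1-\gamma}$. Use (\ref{soft}) with $\lambda_j=C\sqrt{\log_+(j/j_*)/n}$ and $C$ large. We have
$$
|\sigma_\lambda(\theta+z)-\theta|\le\min(|\theta|,2\lambda)+(|z|-\lambda)_+ .
$$
Together with (\ref{excess}), this gives
$$
R(n)\le C\sup_jw_j\lambda_j+\frac Cn\sum_j\min\{1,(j_*/j)^2\}\le C\big(j_*^{-1/\kappa}n^{-1/2}+j_*/n\big)\le Cn^{-\gamma}.
$$

For $B^2=n^{-\gamma}/t$, choose
$$
d=n^{-1/2},\qquad k=\lceil64nB^2\rceil\asymp n^{1-\gamma}/t,\qquad
J=\big\lfloor k^{-1}(w_1\sqrt n/k)^\kappa\big\rfloor .
$$
When $t$ is at least a constant $t_0$, we have $J\ge1$ and $kJ\asymp n^{1-\gamma}t^\kappa$. Let the $e_{ij}$ enumerate $\phi_1,\dots,\phi_{kJ}$, and put $H_*=m_0$, $\psi_{i0}=0$ and $\psi_{ij}=de_{ij}$. Since $kd\le w_{kJ}$, every $H_\omega$ belongs to $\cH_w$. Lemma \ref{block} gives $V_n(B)\ge cn^{-\gamma}t^\kappa$. At $t=t_0$ this shows $R(n)\ge cn^{-\gamma}$, so (ii) holds. Theorem \ref{t1} then covers $1\le t\le t_0$. \hfill$\square$

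\bigskip\noindent\textbf{Proof of Theorem \ref{t4}}\medskip

Put $B^2=n^{-2/3}/t$. Theorem \ref{t3} gives the lower bound in the first row and the upper bound in the third row. It also gives all lower bounds for bounded $t$, so in the other lower bounds we may assume that $t$ is large.

\emph{Lipschitz hazards, upper bound.} Use (\ref{corr}) with $H_1=0$, and let $A$ project onto the step functions with $\lceil C/B\rceil$ equal bins. By (\ref{corrb}), the bias is at most $B$ and the variance is at most $C/(nB)=Cn^{-2/3}t^{1/2}$.

\emph{Lower bounds.} Divide $[0,1]$ into $k$ equal blocks, and each block into $J$ equal cells. Let $\cE_i$ consist of the functions supported on block $i$. Let $e_{ij}$ be the normalized indicator of its $j$th cell from the right.

For nondecreasing hazards take
$$
k=\lceil n^{1/3}\rceil,\qquad\tau=(b-a)/k,\qquad J=\lfloor\tau^2/(64B^2)\rfloor\asymp t .
$$
Let $H_*=a+(i-1)\tau$ on block $i$. Let $\psi_{ij}$ equal $\tau$ on the last $j$ cells of that block and zero elsewhere. Lemma \ref{block} applies with $d=\tau/\sqrt{kJ}$ and gives $V_n(B)\ge cn^{-2/3}t$.

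For bounded variation take
$$
k=\lceil512nB^2/(b-a)^2\rceil,\qquad\tau=(b-a)/(2k),\qquad J=\lceil n/k^3\rceil .
$$
For large $t$ we have $n\le k^3J\le2n$. Let $H_*=a$ and $\psi_{i0}=0$, and let $\psi_{ij}$ equal $\tau$ on the $j$th cell only. Then $d^2=\tau^2/(kJ)$ lies between $(b-a)^2/(8n)$ and $(b-a)^2/(4n)$. Lemma \ref{block} gives $V_n(B)\ge c/k^2\ge cn^{-2/3}t^2$.

\emph{Nondecreasing hazards, upper bound.} Choose an integer $j_0$ with $2^{j_0}\asymp n^{1/3}$. Consider a dyadic interval $Q$ of length $2^{-j}$, $j_0<j\le2j_0$, which has both neighbors $Q^-$ and $Q^+$ in $[0,1]$. Put
$$
g_Q=2^{j/2}\Big(\int_{Q^+}H-\int_{Q^-}H\Big).
$$
Let ${\rm osc}_Q$ be the oscillation of $H$ in the interior of $Q$. Monotonicity gives $g_Q\ge2^{-j/2}{\rm osc}_Q$, and telescoping gives $\sum_Qg_Q\le2b\,2^{-j/2}$ at each level. Estimate $g_Q$ by $\hL$ from the first half of the sample. By (\ref{tail}),
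\begin{equation}\label{screen}
P(|\widehat g_Q-g_Q|>x/\sqrt n)\le3e^{-cx}.
\end{equation}
Mark $Q$ if $\widehat g_Q>\lambda_j=C(j-j_0)/\sqrt n$, with $C$ large. Also mark all intervals of level at most $j_0$, and the two end intervals of each level up to $2j_0$.

At level $j$, at most $4b\,2^{-j/2}/\lambda_j$ of the tested intervals have $g_Q>\lambda_j/2$. By (\ref{screen}), each of the others is marked with probability at most $3\cdot4^{-(j-j_0)}$. The expected number of marked intervals is therefore $O(n^{1/3})$. Treating $g_Q\le2\lambda_j$ and $g_Q>2\lambda_j$ separately, we also get
$$
g_Q^2\,P(Q\text{ is unmarked})\le C\lambda_jg_Q .
$$

For an integer $l\ge0$, let $A$ project onto the span of the constant, the Haar functions of level below $l$, and the Haar functions exactly $l$ generations below a marked interval. Then $E\tr A\le C2^ln^{1/3}$. By monotonicity, the squared Haar coefficients $l$ generations below any dyadic $Q$ sum to at most $2^{-l}|Q|\,{\rm osc}_Q^2$. Hence
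$$
E\|(I-A)H\|^2\le C2^{-l}\Big(\sum_{j_0<j\le2j_0}\lambda_j2^{-j/2}+\sum_{j>2j_0}2^{-j}\Big)\le C2^{-l}n^{-2/3}.
$$
Use (\ref{corr}) with $H_1=0$ and the second half of the sample. Take $2^l\in[Ct,2Ct)$ with $C$ large. By (\ref{corrb}), the bias is at most $B$ and the variance is at most $Cn^{-2/3}t$. \hfill$\square$

\end{document}
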